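# Compressive Learning of Multi-layer Perceptrons: Optimal Rates Beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many random measurements of each input are needed to learn a 2-layer network? For unit-scale inputs and hidden weight vectors of norm $B$, Kabán's analysis gives excess risk $\eta$ with $k\asymp B^2/\eta^2$ measurements. We show that for tanh and logistic networks $k\asymp\Lambda^2/\eta^2+B^2\log^5B$ suffices. Here $\Lambda\in[1,B]$ bounds the Lipschitz constant of the network, and can stay constant as $B$ grows. The result follows from a new error bound that covers sub-Gaussian projections and unbounded activations, and adapts to the input spectrum. For tanh networks it is minimax optimal up to constants, in both $k$ and the sample size, once $k\gtrsim B^2\log^5B$. Below $k\asymp B^2/\log B$, no data-oblivious linear map permits learning. Smoothness is essential: for ReLU and ramp activations, order $B^2/(\eta^2\log B)$ measurements are necessary even when $\Lambda=1$.**

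***Index Terms*—Error analysis, Random projection, Multi-layer perceptron, Minimax rates**

## I. Introduction

A learner that sees only a random projection of its inputs incurs an error that further training data cannot remove. For 2-layer networks, Kabán [1] bounded this error by the Frobenius norm of the first layer, independently of the width. That bound adds up the errors of individual hidden units. We show that these errors largely cancel when the activation is smooth, and we determine how much can be gained.

We consider networks

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx),\qquad x\in\mathbb R^d, \tag{1}$$

where $\sigma$ is $L_\sigma$-Lipschitz and $|\sigma(0)|\le b$. We call $\sigma$ *sigmoidal* if it is also non-decreasing with $|\sigma|\le b$. The class $\mathcal H$ consists of the networks with at most $M$ hidden units, $\|v\|_1\le C_v$ and $|u|\le b(1+C_v)$. The value $M=\infty$ allows every finite width.

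The training points $(x_n,y_n)$, $n\le N$, are i.i.d. from an unknown distribution $\mathcal D$ with $\mathrm E\|x\|^2<\infty$. The loss $\ell$ takes values in $[0,\bar\ell]$ and is $L_\ell$-Lipschitz in the prediction. The risk of $h$ is $\mathrm E[\ell\circ h]=\mathrm E\,\ell(h(x),y)$.

The projection $R\in\mathbb R^{k\times d}$ is independent of the sample. Its rows are $r_j^T/\sqrt k$, where the $r_j$ are i.i.d. and

$$\mathrm E\,r_jr_j^T=I,\qquad \|r_j^Ta\|_{L^p}\le K\sqrt p\,\|a\|\quad(a\in\mathbb R^d,\ p\ge1).$$

This includes matrices with i.i.d. centred sub-Gaussian entries of variance $1/k$. Unmarked norms are Euclidean or operator norms. The letters $C,c$ denote sufficiently large and sufficiently small positive constants that depend only on $K$.

The learner receives the pairs $(Rx_n,y_n)$. For $Q\in(0,\infty]$, let $\mathcal H_R(M',C',Q)$ be the class of networks with input $Rx$, at most $M'$ hidden units, and

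$$\|v\|_1\le C',\qquad |u|\le b(1+C_v),\qquad \sum_i|v_i|\,\|w_i\|^2\le Q.$$

We write $\hat h_R$ for a minimiser of the empirical error over this class, up to an additive $\bar\ell/N$. The learner of [1] corresponds to $\mathcal H_R(M,C_v,\infty)$.

## II. Main result

We measure the smoothness of the activation by its second modulus

$$\omega(\tau)=\sup_{a\in\mathbb R,\ |t|\le\tau}|\sigma(a+t)-2\sigma(a)+\sigma(a-t)|.$$

Always $\omega(\tau)\le2L_\sigma\tau$. For tanh and the logistic function, $\omega(\tau)\le\tau^2$.

**Theorem 2.1.** Let $\delta\in(0,1)$ and $q=\log(10/\delta)$. Fix any $h^*\in\mathcal H$, for instance an optimal one, with weights $v_i^*,w_i^*$ and Lipschitz constant at most $\Lambda$ on $\mathbb R^d$. Fix any subspace $V\subseteq\mathbb R^d$ with $\dim V+q\le ck$, and put

$$\rho(x)=\operatorname{dist}(x,V),\qquad \tau_i(x)=\|w_i^*\|\,\rho(x)/\sqrt k.$$

Let $C\sum_i|v_i^*|\|w_i^*\|^2\le Q\le\infty$, and consider either of the following cases.

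(a) The activation is any Lipschitz function, the learner uses $\mathcal H_R(M,C_v,Q)$, and
$$\varphi(\tau)=\omega(\sqrt q\,\tau).$$

(b) The activation is tanh or logistic, $s\ge1$ is an integer with $s^5+sq\le ck$, the learner uses $\mathcal H_R(sM,1.2\,C_v,Q)$, and
$$\varphi(\tau)=\frac{q(\tau+\tau^2)}{\sqrt k}+\min\{1,(Cs^{5/2}\tau)^s\}.$$

Then, with probability at least $1-\delta$ over $R$ and the sample,

$$\mathrm E[\ell\circ\hat h_R]\le\mathrm E[\ell\circ h^*]+CL_\ell\Big(D_k+\frac{\Gamma}{\sqrt N}\Big)+C\bar\ell\sqrt{\frac qN}, \tag{2}$$

where

$$D_k=\Lambda\,\mathrm E[\rho(x)]\sqrt{\frac qk}+\sum_i|v_i^*|\,\mathrm E\,\varphi(\tau_i(x)) \tag{3}$$

and $\Gamma=b(1+C_v)+L_\sigma\sqrt{C_vQ\,\mathrm E\|x\|^2}$. If $\sigma$ is sigmoidal, (2) also holds with $\Gamma=b(1+C_v)\sqrt k$, including when $Q=\infty$.

The cost of compression is $D_k$. With $W^*=[w_1^*,\dots,w_M^*]$, its first term admits the choice

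$$\Lambda=L_\sigma\|v^*\|_2\,\|W^*\|_{\rm op}.$$

For smooth activations the second term is $O(1/k)$. The leading term therefore involves the spectral norm of $W^*$, which is smaller than the Frobenius norm by a factor of up to $\sqrt{\min(M,d)}$. Case (b) reduces the second term further by allowing a somewhat wider network.

The learner does not need to know $V$. If $V$ is spanned by the top $j$ eigenvectors of $\mathrm E[xx^T]$, then $(\mathrm E\rho)^2$ is at most the sum of the remaining eigenvalues.

### A. The required target dimension

For the rest of this section let $\|x\|\le1$, $C_v=b=L_\sigma=L_\ell=1$, $\|w_i^*\|\le B$, $1\le\Lambda\le B$ and $B\ge3$.

**Corollary 2.2.** Let $\sigma$ be tanh or logistic, $V=\{0\}$ and $\eta\in(0,1)$. In case (a), $D_k\le\eta$ if
$$k\ge Cq\,(\Lambda^2/\eta^2+B^2/\eta).$$
In case (b) with $s=\lceil\log k\rceil$, $D_k\le\eta$ if
$$k\ge C\,(q^2\Lambda^2/\eta^2+B^2\log^5B).$$

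*Proof.* In case (a), $D_k\le\Lambda\sqrt{q/k}+qB^2/k$. In case (b), $k/\log^5k$ is eventually increasing, so the hypothesis makes $k/(B^2s^5)$ as large a constant as we wish. Hence $\tau_i\le1$ and $(Cs^{5/2}\tau_i)^s\le e^{-s}\le1/k$, which gives

$$D_k\le Cq\Lambda/\sqrt k. \tag{4}$$

The hypotheses also imply the theorem's conditions on $q$ and $s$. ∎

### B. Optimality

Let $\mathcal F(\Lambda,B)$ be the class of $\Lambda$-Lipschitz networks of any width with $u=0$, $\|v\|_1\le1$ and all $\|w_i\|\le B$. Take $|y|\le1$ and $\ell(a,y)=\min\{|a-y|,2\}$. The minimax excess risk is

$$\mathcal E(k,N)=\sup_d\ \inf_{R,\hat f}\ \sup_{\mathcal D}\Big(\mathrm E\,\ell(\hat f(Rx),y)-\inf_{h\in\mathcal F(\Lambda,B)}\mathrm E[\ell\circ h]\Big).$$

Here $R$ may have *any* distribution on $k\times d$ matrices, and $\hat f$ may be *any* predictor computed from $R$ and the compressed sample.

**Theorem 2.3.** Let $B\ge C$ and $1\le\Lambda\le B$.

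(i) Let $\sigma=\tanh$. For all $k$ and $N$,
$$\mathcal E(k,N)\ge c\min\Big\{1,\frac{\Lambda}{\sqrt k}+\frac B{\sqrt N}\Big\}.$$
If $k\ge CB^2\log^5B$, the reverse inequality holds with $C$ in place of $c$. If $k\le cB^2/\log B$, then $\mathcal E(k,N)\ge c$ for every $N$.

(ii) Let $\sigma$ be the ReLU $t_+=\max\{t,0\}$ or the ramp $\min\{t_+,1\}$. For all $k$ and $N$,
$$c\min\Big\{1,\frac{B}{\sqrt{k\log B}}+\frac B{\sqrt N}\Big\}\le\mathcal E(k,N)\le C\min\Big\{1,\frac B{\sqrt k}+\frac B{\sqrt N}\Big\}.$$

The upper bounds are attained by the learners of Theorem 2.1.

## III. Comparison with previous work

Skubalska-Rafajłowicz [2] bounded the change in a network's outputs under Gaussian projection. Kabán and Thummanusarn [3] removed the dependence on the width. The generalisation bound of [1, Theorem 2.1] has a complexity term of order $L_\ell b(1+C_v)\sqrt{k/N}$. For $k<\operatorname{rank}\mathrm E[xx^T]$, it also has the compression term

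$$\min\Big\{\frac{g_k}\delta,\ g_k+\bar\ell\sqrt{\tfrac12\log\tfrac1\delta}\Big\},\qquad g_k=L_\ell L_\sigma\|v^*\|_2\|W^*\|_{\rm Fro}\sqrt{\frac2k}\,\mathrm E\|x\|.$$

In case (a), take $V=\{0\}$, $\omega(\tau)\le2L_\sigma\tau$ and $\Lambda=L_\sigma\|v^*\|_2\|W^*\|_{\rm op}$. Cauchy–Schwarz gives $L_\ell D_k\le3\sqrt q\,g_k$. So for $k\ge Cq$ the weakest form of our theorem recovers this bound for the same learner, with $1/\delta$ improved to $\sqrt{\log(10/\delta)}$. Our compression term vanishes once $k\ge C(\operatorname{rank}\mathrm E[xx^T]+q)$. The proof of (a) keeps $v^*$ unchanged, so it also applies under the convention $\|v\|_1=C_v$ of [1].

We have made two assumptions explicit. The bound on $u$ loses nothing when $|\sigma|\le b$ and predictions are clipped to $[-b,b]$. The $\sqrt{k/N}$ term needs a condition such as monotonicity, since one sine unit with a free weight has infinite fat-shattering dimension.

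The table gives the orders of $k$ and $N$ for a small excess risk $\eta$ at fixed confidence, for tanh networks in $\mathcal F(\Lambda,B)$. The first row takes equal output weights, for which $\|v^*\|_2\|W^*\|_{\rm Fro}\le B$.

| Result | Target dimension $k$ | Sample size $N$ |
|---|---|---|
| Kabán [1] | $B^2/\eta^2$ | $B^2/\eta^4$ |
| Case (a), same learner | $\Lambda^2/\eta^2+B^2/\eta$ | $\Lambda^2/\eta^4+B^2/\eta^3$ |
| Case (b), $Q=CB^2$ | $\Lambda^2/\eta^2+B^2\log^5B$ | $B^2/\eta^2$ |
| Necessary for every method | $\Lambda^2/\eta^2+B^2/\log B$ | $B^2/\eta^2$ |

Kabán and Reeve [4], [5] later developed general theories of compressive learning, with bounds in terms of parameter norms and spectral decay. The use of spectral decay is therefore not new. To our knowledge, however, earlier bounds for compressive perceptrons use no smoothness of $\sigma$ beyond Lipschitz continuity. The ramp is Lipschitz and sigmoidal, so by Theorem 2.3(ii) no such analysis can go below $B/\sqrt{k\log B}$ in the worst case. We obtain $\Lambda/\sqrt k$.

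The proofs borrow several ideas.

- Removing a dominant subspace and sketching the residual is familiar in randomised linear algebra [6], [7].
- Separating a linear fluctuation from a higher-order bias, and cancelling the bias by extrapolating over sample sizes, come from functional estimation [8], [9]. Liu and Schäfer [10] apply this to sketched ridge regression. Those bounds involve a dimension or effective rank. We expand each hidden unit separately, which puts weight norms in its place.
- Polynomially spaced nodes are used in [11] to keep extrapolation weights small.
- Our main lower bound adapts the two-prior method of [12], [13] to arbitrary oblivious linear maps.
- Rates of the form $B/\sqrt N$ are familiar for uncompressed networks, and related shattering arguments appear in [14], [15].

## IV. Proof of Theorem 2.1

We construct a compressed network $\tilde h$ close to $h^*$, and then compare $\hat h_R$ with $\tilde h$. We drop the stars from $h^*$ and its weights.

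Let $R_n$ consist of the first $n$ rows of $R$, and put $S_n=\frac1n\sum_{j\le n}r_jr_j^T=\frac knR_n^TR_n$. Bernstein's inequality for sub-exponential variables [16, Proposition 5.16] gives, for fixed $a,z$ and $1\le p\le n$,

$$\|a^T(S_n-I)z\|_{L^p}\le C\|a\|\|z\|\sqrt{p/n}. \tag{5}$$

In particular,

$$\big\|\,\|Ra\|\,\big\|_{L^p}\le C\|a\|\qquad(1\le p\le k). \tag{6}$$

We also use [16, Theorem 5.39]: with probability at least $1-2e^{-q}$, all singular values of an $n\times j$ matrix with independent isotropic sub-Gaussian rows lie within $C\sqrt{j+q}$ of $\sqrt n$.

### A. Part I: Unbiased linear decoders

Let $n_1=\lfloor k/2\rfloor$, let $R'$ consist of the last $k-n_1$ rows of $R$, and let the columns of $U$ be an orthonormal basis of $V$. Since $\dim V+q\le ck$, each of the events

$$\mathcal A=\{s_{\min}(R'U)\ge1/2\},\qquad\mathcal A'=\{\|RU\|\le2\}$$

fails with probability at most $2e^{-q}$. The event $\mathcal A$ depends only on $R'$. If $V=\{0\}$, both events are taken to be certain and terms containing $U$ are zero. For a function $X$ of $R$, write $|X|_p=\|X\mathbf 1_{\mathcal A}\|_{L^p}$.

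Fix $x$ and put $z=x-U(R'U)^\dagger R'x$. On $\mathcal A$, the map $x\mapsto z$ vanishes on $V$. Thus $\|z\|\le\|x_\perp\|+2\|R'x_\perp\|$, where $x_\perp$ is the component of $x$ orthogonal to $V$. By (6),

$$\big|\,\|z\|\,\big|_p\le C\rho(x)\qquad(1\le p\le k). \tag{7}$$

For $n\le n_1$ define

$$\hat x_n=(I-S_n)U(R'U)^\dagger R'x+\tfrac knR_n^TR_nx.$$

Then $\hat x_n=A_nRx$ for a matrix $A_n$ that does not depend on $x$, and

$$\xi_n:=\hat x_n-x=(S_n-I)z. \tag{8}$$

Given $R'$, the error $\xi_n$ is an average of $n$ i.i.d. centred vectors. On $\mathcal A\cap\mathcal A'$, every $w$ satisfies

$$\|A_n^Tw\|\le2\|U^T(I-S_n)w\|+\tfrac kn\|R_nw\|\le2\|w\|+5\tfrac kn\|Rw\|. \tag{9}$$

In each case we shall construct $\tilde h$ so that, for every fixed $x$,

$$|\tilde h(Rx)-h(x)|_q\le C\Big(\Lambda\rho(x)\sqrt{q/k}+\sum_i|v_i|\varphi(\tau_i(x))\Big). \tag{10}$$

### B. Part II: The distortion in case (a)

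Take $\tilde h(Rx)=h(\hat x_{n_1})$. This network has hidden weights $A_{n_1}^Tw_i$ and the original output weights. Write $\xi=\xi_{n_1}$ and $\epsilon=\rho(x)\sqrt{q/k}$. Applying (5) given $R'$, and then (7), gives

$$|a^T\xi|_{2q}\le C\epsilon\|a\|\quad\text{for every fixed }a. \tag{11}$$

If $\epsilon=0$, then $\xi=0$ on $\mathcal A$. Units with $w_i=0$ contribute no error. We may therefore assume that every $t_i:=\epsilon\|w_i\|$ is positive.

For a standard normal $G$ put $\sigma_t(a)=\mathrm E\,\sigma(a+tG)$, and write $\Delta=\sigma(a+tG)-2\sigma(a)+\sigma(a-tG)$. Symmetry and differentiation of the Gaussian density give

$$\sigma_t(a)-\sigma(a)=\tfrac12\mathrm E\Delta,\qquad\sigma_t''(a)=\tfrac1{2t^2}\mathrm E[(G^2-1)\Delta].$$

A second difference with step $mt$ is a sum of $m^2$ second differences with step $t$. Hence $|\Delta|\le(1+|G|)^2\omega(t)$, and

$$\|\sigma_t-\sigma\|_\infty\le C\omega(t),\qquad\|\sigma_t''\|_\infty\le C\omega(t)/t^2.$$

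The function $h_\epsilon(y)=u+\sum_iv_i\sigma_{t_i}(w_i^Ty)$ is the convolution of $h$ with $N(0,\epsilon^2I)$, so $\|\nabla h_\epsilon\|\le\Lambda$. Replace $h$ by $h_\epsilon$ at $x$ and $x+\xi$, and apply Taylor's theorem to each unit:

$$|h(x+\xi)-h(x)|\le|\nabla h_\epsilon(x)^T\xi|+C\sum_i|v_i|\,\omega(t_i)\Big(1+\frac{(w_i^T\xi)^2}{t_i^2}\Big).$$

The vector $\nabla h_\epsilon(x)$ does not depend on $R$. By (11), the right side has $|\cdot|_q$-norm at most $C(\Lambda\epsilon+\sum_i|v_i|\omega(t_i))$. Since $t_i=\sqrt q\,\tau_i(x)$, this is (10).

### C. Part III: The distortion in case (b)

Both activations are 1-Lipschitz on $\mathbb R$. They are also holomorphic and bounded by 1 on the strip of half-width $\pi/4$ around $\mathbb R$. Cauchy's estimate gives $|\sigma^{(p)}|\le2^pp!$ on $\mathbb R$.

*Extrapolation weights.* For $1\le m<s$ put $n_{m+1}=\lfloor n_mm^4/(m+1)^4\rfloor$. The sequence $m^4n_m$ is non-increasing, and it drops by at most $(m+1)^4$ at step $m$. Since $s^5\le k/4$,

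$$n_m\ge k/(4m^4)\ge s\qquad(m\le s). \tag{12}$$

Let $\lambda_m=\prod_{l\le s,\,l\ne m}(1-n_l/n_m)^{-1}$. These are the Lagrange weights for evaluation at zero from the nodes $1/n_m$, so

$$\sum_m\lambda_m=1,\qquad\sum_m\lambda_mn_m^{-p}=0\quad(1\le p<s). \tag{13}$$

Monotonicity of $m^4n_m$ implies $|1-n_l/n_m|\ge|1-m^4/l^4|$. Euler's products for $\sin$ and $\sinh$ give

$$\prod_{l\ge1,\,l\ne m}\Big|1-\frac{m^2}{l^2}\Big|=\frac12,\qquad\prod_{l\ge1,\,l\ne m}\Big(1+\frac{m^2}{l^2}\Big)=\frac{\sinh\pi m}{2\pi m}.$$

The factors $1-m^4/l^4$ with $l>s$ lie in $(0,1)$. Therefore, uniformly in $s$,

$$|\lambda_m|\le\frac{4\pi m}{\sinh\pi m},\qquad\sum_m|\lambda_m|<1.2,\qquad\sum_mm^8|\lambda_m|\le C. \tag{14}$$

For the middle inequality, the first three terms are below $1.089$, $0.094$ and $0.007$, and the rest sum to less than $0.001$.

Define

$$\tilde h(Rx)=\sum_{m=1}^s\lambda_mh(\hat x_{n_m}).$$

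This network has offset $u$, at most $sM$ hidden units, and output weights of $\ell_1$-norm at most $1.2\,C_v$. We bound its bias and its fluctuation given $R'$.

*Bias.* Fix $i$ and let $Z_n=w_i^T\xi_n$. By (8), the $l$-th cumulant of $Z_n$ is $\kappa_ln^{1-l}$, where $\kappa_l$ does not depend on $n$ and $\kappa_1=0$. For $1\le p<s$, the moment–cumulant formula shows that $\mathrm EZ_n^p$ is a polynomial in $1/n$ of degree less than $s$ with no constant term. By (13), $\sum_m\lambda_m\mathrm EZ_{n_m}^p=0$.

Expand $\sigma$ about $w_i^Tx$ to order $s-1$. Only the remainder survives, and (5) and (12) give

$$\Big|\sum_m\lambda_m\mathrm E\,\sigma(w_i^Tx+Z_{n_m})-\sigma(w_i^Tx)\Big|\le1.2\cdot2^s\max_m\mathrm E|Z_{n_m}|^s\le\Big(\frac{Cs^{5/2}\|w_i\|\|z\|}{\sqrt k}\Big)^s.$$

The left side is also at most $2.2$. Using (7) with $p=sq$, we obtain

$$\big|\mathrm E[\tilde h(Rx)\mid R']-h(x)\big|_q\le C\sum_i|v_i|\min\{1,(Cs^{5/2}\tau_i)^s\}. \tag{15}$$

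*Fluctuation.* Let $F_n=h(\hat x_n)$. For $j\le n$ write $\hat x_n=a_j+r_jr_j^Tz/n$, where $a_j$ does not depend on $r_j$. Put $Y_j=F_n-h(a_j)$ and hold all rows except $r_j$ fixed. Taylor's theorem, with $\|\nabla h\|\le\Lambda$ and $|\sigma''|\le8$, and Hölder's inequality give

$$\|Y_j\|_{L^4}\le\alpha:=C\Big(\frac{\Lambda\|z\|}n+\frac{\|z\|^2}{n^2}\sum_i|v_i|\|w_i\|^2\Big).$$

The Lipschitz property of $\sigma$ gives, for every $p\ge1$,

$$\|Y_j\|_{L^p}\le p\beta,\qquad\beta:=\frac{C\|z\|}n\sum_i|v_i|\|w_i\|.$$

Let $\bar Y_j=Y_j-\mathrm E_{r_j}Y_j=F_n-\mathrm E_{r_j}F_n$. From $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz,

$$\mathrm E_{r_j}e^{t\bar Y_j}\le1+t^2\|\bar Y_j\|_{L^4}^2\big(\mathrm E_{r_j}e^{2|t\bar Y_j|}\big)^{1/2}\le e^{Ct^2\alpha^2}\qquad(|t|\le c/\beta).$$

The Doob martingale differences of $F_n$ are $\mathrm E[\bar Y_j\mid R',r_1,\dots,r_j]$. By Jensen's inequality they satisfy the same bound conditionally on the past. Hence, given $R'$,

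$$\mathrm Ee^{t(F_n-\mathrm EF_n)}\le e^{Cnt^2\alpha^2}\qquad(|t|\le c/\beta).$$

Chernoff's bound and integration of the tail yield $\|F_n-\mathrm EF_n\|_{L^q}\le C(\alpha\sqrt{nq}+\beta q)$. Now take $n=n_m$, use (12), and integrate over $R'$ with (7):

$$\big|F_{n_m}-\mathrm E[F_{n_m}\mid R']\big|_q\le Cm^6\Big(\Lambda\rho(x)\sqrt{\frac qk}+\frac q{\sqrt k}\sum_i|v_i|(\tau_i+\tau_i^2)\Big).$$

Multiply by $|\lambda_m|$, sum using (14), and add (15). This proves (10).

### D. Part IV: From distortion to generalisation

By Minkowski's integral inequality, (10) implies $\big|\mathrm E_x|\tilde h(Rx)-h(x)|\big|_q\le CD_k$. Markov's inequality for the $q$-th moment shows that, on $\mathcal A$ and outside an event of probability $e^{-q}$,

$$\mathrm E[\ell\circ\tilde h]\le\mathrm E[\ell\circ h]+CL_\ell D_k. \tag{16}$$

The same argument, starting from (6), shows that each of

$$\sum_i|v_i|\|Rw_i\|^2\le C\sum_i|v_i|\|w_i\|^2,\qquad\mathrm E_x\|Rx\|^2\le C\,\mathrm E\|x\|^2 \tag{17}$$

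fails with probability at most $e^{-q}$.

Fix $R\in\mathcal A\cap\mathcal A'$ satisfying (16) and (17). In case (a) put $s=\lambda_1=1$. By (9), (12), (14) and (17),

$$\sum_{m,i}|\lambda_mv_i|\,\|A_{n_m}^Tw_i\|^2\le C\sum_i|v_i|\|w_i\|^2\le Q.$$

So $\tilde h$ belongs to the learner's class $\mathcal H_R$.

Let $\mathcal R_N(\mathcal G)=\mathrm E\sup_{g\in\mathcal G}|\frac1N\sum_n\gamma_ng(Rx_n)|$, where the $\gamma_n$ are independent uniform signs. Symmetrisation, contraction and McDiarmid's inequality [17] bound the uniform deviation over $\mathcal H_R$. Hoeffding's inequality bounds the empirical error of $\tilde h$. With probability at least $1-2e^{-q}$ over the sample, they give

$$\mathrm E[\ell\circ\hat h_R]\le\mathrm E[\ell\circ\tilde h]+CL_\ell\mathcal R_N(\mathcal H_R)+C\bar\ell\sqrt{q/N}. \tag{18}$$

It remains to show that $\mathcal R_N(\mathcal H_R)\le C\Gamma/\sqrt N$.

Suppose $Q<\infty$. The constant part $u+\sigma(0)\sum_iv_i$ of a network contributes at most $Cb(1+C_v)/\sqrt N$. By contraction and (17), the units $\sigma(w^TRx)-\sigma(0)$ with $\|w\|\le t$ have complexity at most $CL_\sigma t\sqrt{\mathrm E\|x\|^2/N}$.

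Put $t_0=\sqrt{Q/C_v}$. In any network of $\mathcal H_R$, the units with $\|w\|\le t_0$ carry total absolute output weight at most $1.2\,C_v$. For $l\ge1$, those with $2^{l-1}t_0<\|w\|\le2^lt_0$ carry at most $4^{1-l}C_v$. Summing over $l$ gives $CL_\sigma\sqrt{C_vQ\,\mathrm E\|x\|^2/N}$, as required.

Suppose instead that $\sigma$ is sigmoidal. Single units then have pseudo-dimension at most $k$, because composition with a non-decreasing function does not increase it [18, Chapter 11]. Their $L^2$ covering numbers at scale $\epsilon b$ are at most $(C/\epsilon)^{Ck}$ for $\epsilon<1$ [19, Theorem 2.6.7]. Dudley's integral bounds their complexity by $Cb\sqrt{k/N}$. Taking the absolute convex hull and adding the offset gives $Cb(1+C_v)\sqrt{k/N}$.

Combining (16) and (18) proves (2). The total failure probability is at most $9e^{-q}<\delta$. ∎

## V. Proof of Theorem 2.3

### A. Upper bounds

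Apply Theorem 2.1 with Gaussian $R$, $V=\{0\}$, $M=\infty$, $Q=CB^2$ and any $h^*\in\mathcal F(\Lambda,B)$.

For (i), use case (b) with $s=\lceil\log k\rceil$. The learner does not depend on $q$. By the calculation leading to (4), for every $\log10<q\le ck/s$ the excess risk is at most $Cq(\Lambda/\sqrt k+B/\sqrt N)$ with probability at least $1-10e^{-q}$. The excess risk never exceeds 2, and $e^{-ck/s}\le C/\sqrt k$. Integrating the tail proves the bound.

For (ii), argue in the same way with case (a), where $D_k\le3B\sqrt{q/k}$. For bounded $k$ the claim is trivial.

It suffices to prove the lower bounds one term at a time. Put $J=\lfloor B^2\rfloor$.

### B. The term $B/\sqrt N$

Let $\zeta_1,\dots,\zeta_J$ be independent, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. They have mean zero and variance $1/2$. For $S\subseteq\{1,\dots,J\}$ put

$$h_S(x)=\mathrm E_\zeta\,\sigma\Big(\sum_{i\in S}\zeta_ix_i\Big),\qquad x\in\mathbb R^J.$$

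This is a finite network with $\|v\|_1=1$ and hidden weights of norm at most $B$. It is 1-Lipschitz by Cauchy–Schwarz. On the standard basis, $h_S(e_i)=\kappa\mathbf 1(i\in S)$, where $\kappa=\mathrm E\sigma(\zeta_1)\ne0$ for all three activations.

Take inputs in $\{e_1,\dots,e_J\}$ and labels in $\{0,\kappa\}$. Clipping a prediction to the interval between the labels does not increase its loss. The loss is then $|\kappa|$ times the error probability of a randomised classifier. The minimax excess error for classification on $J$ shattered points is at least $c\min\{1,\sqrt{J/N}\}$ [20, Chapter 14]. This proves the claim, even for learners that see the uncompressed inputs.

### C. The term $\Lambda/\sqrt k$ for tanh

Let $d=2k$ and $a=\min\{1,\Lambda/\sqrt d\}$. Take $x$ uniform on the unit sphere and $y=\tanh(a\sqrt d\,e^Tx)$ for a unit vector $e$. The best risk in $\mathcal F(\Lambda,B)$ is zero.

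Given $R$, let $\Pi$ be the orthogonal projection onto its kernel, and put $x'=x-2\Pi x$. Then $x'$ has the law of $x$, and $Rx'=Rx$. Write $X=\sqrt d\,e^Tx$ and $X'=\sqrt d\,e^Tx'$. By the triangle inequality, every function of $Rx$ has risk at least

$$\tfrac12\,\mathrm E_x|\tanh(aX)-\tanh(aX')|.$$

Now average over a uniform $e$ as well. We have $\mathrm E(X-X')^2=4\mathrm E\|\Pi x\|^2\ge2$ and $\mathrm EX^4=\mathrm EX'^4\le3$, so $\mathrm E(X-X')^4\le48$. By the Paley–Zygmund inequality, $|X-X'|\ge1$ with probability at least $1/48$. Also $\max(|X|,|X'|)>5$ with probability at most $6/625<1/96$.

Since $\tanh'$ is bounded below on $[-5,5]$, the averaged bound is at least $ca$. Thus, for every law of $R$, some fixed $e$ forces expected risk at least $ca$.

### D. The remaining lower bounds

We construct two input distributions that a 1-Lipschitz network separates, but whose projections are nearly identical.

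*Two priors.* Let $\chi=\tanh$ in (i) and $\chi(t)=t_+$ in (ii). As $\chi$ is not a polynomial, its distributional Fourier transform is not supported at zero. So there is a real Schwartz function $\psi$ with $\int\chi\psi\ne0$ whose Fourier transform vanishes near zero. In particular $\int\psi=0$. Scale $\psi$ so that $\int(1+t^2)|\psi|\le1/8$.

Let $P_\pm$ be the probability measures with densities $\max\{\pm\psi,0\}$ and all remaining mass at zero. Their second moments are at most $1/8$, and $P_+-P_-$ has density $\psi$. For $T>0$, Cauchy–Schwarz and Plancherel give

$$\|\psi*N(0,T^2)\|_{L^1}\le C\big\|\hat\psi(\nu)e^{-T^2\nu^2/2}\big\|_{H^1}\le Ce^{-cT^2}, \tag{19}$$

where $\|f\|_{H^1}=\|f\|_{L^2}+\|f'\|_{L^2}$.

For $a\in(0,1]$ let $m_\pm=\int\sigma(at)\,dP_\pm(t)$. There are constants $\kappa_0,a_0\in(0,1]$ such that

$$|m_+-m_-|\ge\kappa_0a \tag{20}$$

holds for $a=1$ in (i), and for every $a\le a_0$ in (ii). The latter follows by dominated convergence, since $\sigma(at)/a\to t_+$ as $a\to0$.

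We show that $\mathcal E(k,N)\ge ca$ whenever (20) holds and

$$a^2k\log J\le c_1J, \tag{21}$$

where $c_1$ is a small constant. The theorem then follows by taking $a=1$ in (i), and $a=\min\{a_0,\sqrt{c_1J/(k\log J)}\}$ in (ii).

*The distribution.* Let $d\ge\max\{k,J^2/a^2\}$, and let $o_1,\dots,o_J$ be orthonormal in $\mathbb R^d$. For each example draw a uniform sign $\varsigma$, then $\theta_1,\dots,\theta_J$ i.i.d. from $P_\varsigma$, and an independent $g\sim N(0,I_d)$. Put

$$x^\circ=\frac a{\sqrt J}\sum_i\theta_io_i+\frac g{\sqrt{8d}},\qquad h(x)=\frac1J\sum_i\sigma(\sqrt J\,o_i^Tx).$$

Let $x=x^\circ\mathbf 1(\|x^\circ\|\le1)$ and $y=h(x)$. The network $h$ has $\|v\|_2\|W\|_{\rm op}=1$ and $h(0)=0$. Hence $h\in\mathcal F(1,B)$, $|y|\le1$, and the best risk is zero.

By the law of large numbers, $x=x^\circ$ with probability at least $0.99$ when $J\ge C$. Since $\sigma$ is 1-Lipschitz,

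$$\mathrm E|h(x^\circ)-m_\varsigma|\le a/\sqrt J+\sqrt{J/d}\le2a/\sqrt J.$$

So for $J\ge C$, with probability at least $0.98$,

$$x=x^\circ\quad\text{and}\quad|y-m_\varsigma|\le\kappa_0a/4. \tag{22}$$

*The projection hides the sign.* Fix any law of $R$, and now let $\Pi$ project onto the row space of $R$. For a uniformly random orthonormal frame, concentration on the sphere and a union bound give

$$\max_id\,\|\Pi o_i\|^2\le C(k+\log J) \tag{23}$$

with probability at least $0.99$. By averaging, we may fix a frame for which (23) has probability at least $0.99$ over $R$.

Fix an $R$ satisfying (23), and change the laws of the $\theta_i$ from $P_+$ to $P_-$ one at a time. Given the other coordinates, $\theta_i$ affects $\Pi x^\circ$ only along $\Pi o_i$, and the orthogonal component is independent of that one. If $\Pi o_i=0$, nothing changes. Otherwise, the component along $\Pi o_i$ is an affine image of $\theta_i+T_iG$, where $G$ is standard normal and

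$$T_i^2=\frac J{8a^2d\|\Pi o_i\|^2}\ge\frac{\log J}{Cc_1}.$$

The inequality uses (21), (23) and $\log^2J\le c_1J$, which holds for large $J$.

By (19), the laws of $Rx^\circ$ under the two signs are within total variation distance $C\sum_ie^{-cT_i^2}$. This is at most $0.02$ when $c_1$ is small and $J$ is large. Every test of $\varsigma$ based on $Rx^\circ$ therefore errs with probability at least $0.49$.

Given any predictor $f$, consider the test that selects the sign whose $m_\pm$ is nearer to $f(Rx^\circ)$. When this test errs and (22) holds, (20) gives $|f(Rx)-y|\ge\kappa_0a/4$. This happens with probability at least $0.47$. The bound holds for every $f$, and hence for the output of any learner at any sample size. Averaging over $R$ gives $\mathcal E(k,N)\ge\kappa_0a/10$. ∎

## VI. Conclusions and outlook

For tanh networks, the size of the hidden weights sets a threshold of about $B^2$ measurements. Above it, the optimal compression error is of order $\Lambda/\sqrt k$, and so depends only on the Lipschitz constant of the network. For ReLU and ramp networks, the weight size governs the error at every target dimension. Case (a) of Theorem 2.1 also answers, for norm-constrained training, the question about unbounded activations raised in [1].

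Two logarithmic gaps remain: the position of the threshold between $B^2/\log B$ and $B^2\log^5B$, and the factor $\sqrt{\log B}$ in Theorem 2.3(ii). As in [1], the guarantees concern empirical error minimisers and do not address the cost of computing them. Deeper networks are a natural next case.

## References

[1] A. Kabán. Compressive learning of multi-layer perceptrons: An error analysis. IJCNN, 2019.

[2] E. Skubalska-Rafajłowicz. Neural networks with sigmoidal activation functions: dimension reduction using normal random projection. Nonlinear Analysis 71(12), 2009.

[3] A. Kabán, Y. Thummanusarn. Tighter guarantees for the compressive multi-layer perceptron. TPNC, 2018.

[4] A. Kabán, H. Reeve. Structure discovery in PAC-learning by random projections. Machine Learning, 2024.

[5] H. Reeve, A. Kabán. Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

[6] N. Halko, P.G. Martinsson, J.A. Tropp. Finding structure with randomness. SIAM Review 53(2), 2011.

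[7] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[8] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Information Theory 66(7), 2020.

[9] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[10] Y. Liu, F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765.

[11] G.H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 1999.

[13] T.T. Cai, M.G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39(2), 2011.

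[14] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

[15] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In Compressed Sensing, Cambridge University Press, 2012.

[17] P.L. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR 3, 2002.

[18] M. Anthony, P.L. Bartlett. Neural Network Learning: Theoretical Foundations. Cambridge University Press, 1999.

[19] A. van der Vaart, J. Wellner. Weak Convergence and Empirical Processes. Springer, 1996.

[20] L. Devroye, L. Györfi, G. Lugosi. A Probabilistic Theory of Pattern Recognition. Springer, 1996.
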